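# INTERACTION IS COMPUTATIONALLY NECESSARY IN DISTRIBUTED MATRIX REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* A sparse regression vector can be estimated at the full-sample rate, in polynomial time, from one short message per machine. We show that low-rank matrix regression admits no such method, and that the obstruction is computational. Let $N\le d^{3/2-\eta}$ observations with $d\times d$ covariates be divided among several machines. Under the tensor PCA conjecture, no polynomial-time protocol in which each machine sends a single message of at most $d^{5-\eta}/N^2$ bits to a center improves on the rate of one machine. The messages and the aggregation rule are otherwise arbitrary. The result holds for rank one, Gaussian noise, and Gaussian covariates with condition number at most three. The bound approaches $d^3$ bits as $N$ approaches $d$, and the exponent three is sharp. In contrast, for a polynomially growing number of machines, $O(d^2\log d)$ bits give the full-sample rate once either a second round or unlimited local computation is allowed. Up to logarithmic factors, the same conclusions hold for noise with only a finite $(1+\delta)$-th moment.

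*Key words and phrases:* Communication complexity, computational lower bound, Huber loss, matrix regression, one-shot estimation, tensor PCA.

## 1. Introduction

Low-rank matrix regression with a well-conditioned design is regarded as computationally easy. Nuclear norm penalization is a convex program, and it attains the optimal rate under light-tailed noise. Wang et al. (2025) combined it with the adaptive Huber loss to cover noise with a finite $(1+\delta)$-th moment, and extended the estimator to data stored on several machines.

There are two main approaches to such distributed problems. In divide-and-conquer, every machine sends one summary and a center combines them. For sparse regression, Lee et al. (2017) and Battey et al. (2018) obtained the full-sample rate in this way, by averaging debiased Lasso estimators (Javanmard and Montanari, 2014). In the surrogate likelihood approach of Jordan, Lee and Yang (2019), gradients are pooled first, and one machine then returns to its raw data to solve a corrected problem. Wang et al. (2025) took the second route, citing the cost of debiasing among their reasons. For matrices, debiasing is simple when the design is isotropic (Xia, 2019). With an unknown covariance, it is natural to ask whether any efficient one-round method can replace the surrogate step.

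Neither standard kind of lower bound answers this question. Communication lower bounds (Zhang et al., 2013; Braverman et al., 2016) allow unlimited computation, and we will see that one round then suffices. Computational lower bounds (Berthet and Rigollet, 2013; Brennan and Bresler, 2020) give the algorithm all the data, and the problem is then easy. A proof has to use both constraints together.

In this paper we give such a proof. Assuming the hardness of tensor principal component analysis (PCA), we show that an efficient one-round protocol gains nothing from additional machines unless its messages are far longer than the matrix being estimated. When $N=d^{1+o(1)}$, a message must be as long as the entire local data set, up to a factor $d^{o(1)}$. We also show that removing any one of the three restrictions, on time, rounds or message length, restores the full-sample rate. The main tool is a procedure that hides nearly $d^2$ independent signals in one tensor, in such a way that an efficient observer who knows one of them cannot notice the others.

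Section 2 gives the model and three protocols that attain the full-sample rate. Section 3 presents the lower bound and compares it with earlier work. Section 4 lists open questions. All proofs are in the Supplementary Material that follows.

**Notations.** We write $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The letter $Z$, with any decoration, is a standard Gaussian element of the Euclidean space at hand. Limits are taken as $d\to\infty$. Constants $c,C>0$ may change between appearances and do not depend on $d,n,m$.

## 2. Distributed Adaptive Huber Matrix Regression

### 2.1. Model setting

Each of the machines $\mathcal M_1,\dots,\mathcal M_m$ holds $n$ independent observations from
$$Y=\langle X,\Theta_0\rangle+e,\qquad X,\Theta_0\in\mathbb R^{d\times d},$$
and $N=mn$. Fix $r\ge1$ and $\delta\in(0,1]$, and put $\alpha=\delta/(1+\delta)$. Let $\mathcal P$ be the class of distributions satisfying the following conditions.

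(A1) $\operatorname{rank}(\Theta_0)\le r$ and $\|\Theta_0\|_F\le1$.

(A2) $\mathbb P(|\langle X,\Delta\rangle|\ge t)\le2\exp(-t^2/c_0^2)$ for all $t>0$ and $\|\Delta\|_F=1$.

(A3) The unknown operator $\Sigma:\Delta\mapsto\mathbb E(\langle X,\Delta\rangle X)$ has eigenvalues in $[c_l,c_u]$.

(A4) $\mathbb E(e\mid X)=0$ and $\mathbb E(|e|^{1+\delta}\mid X)\le1$ almost surely.

These are the conditions of Wang et al. (2025), with a bound on $\Theta_0$ added so that finitely many bits can suffice. We take $c_0,c_u\ge3$ and $c_l\le1$. Then $\mathcal P$ contains the class $\mathcal P_G$ in which $\Theta_0$ has rank one, $X$ is centered Gaussian with $I\preceq\Sigma\preceq3I$, and $e$ is an independent centered Gaussian variable of variance at most one.

In a *one-round protocol with $B$ bits*, machine $\mathcal M_j$ computes a message $M_j\in\{0,1\}^B$ from its own data. A center, which holds no observations, computes $\widehat\Theta$ from the messages. All parties may share randomness.

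Up to logarithms, the Huber estimator has error $(d/n)^\alpha$ on one machine and $(d/N)^\alpha$ on the pooled data. We call these the *local rate* and the *central rate*.

### 2.2. Algorithms

Each machine splits its sample into three equal parts. On the first it computes the nuclear norm penalized Huber estimator $\widehat\Theta_j$ of Wang et al. (2025). On the second, indexed by $I_j$, it forms the truncated residuals
$$\psi_{ij}=\ell_\tau'(Y_{ij}-\langle X_{ij},\widehat\Theta_j\rangle),\qquad \ell_\tau'(x)=\operatorname{sign}(x)\min(|x|,\tau),\qquad \tau=\Big(\frac{N}{d\log d}\Big)^{1/(1+\delta)}.$$
Below, $C_1,C_2,C_3$ are sufficiently large constants.

**Algorithm 1 (one round, exhaustive search).** Using only its covariates, $\mathcal M_j$ finds matrices $U_{ij}$, $i\in I_j$, such that for all $\Delta$,
$$\Big\|\frac3n\sum_{i\in I_j}\langle X_{ij},\Delta\rangle U_{ij}-\Delta\Big\|_{op}\le C_1\sqrt{\frac dn}\,\|\Delta\|_*,\tag{2.1}$$
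$$\frac3n\sum_{i\in I_j}\langle U_{ij},\Delta\rangle^2\le C_1\|\Delta\|_*^2,\qquad \max_i\|U_{ij}\|_{op}\le C_1\sqrt d.\tag{2.2}$$
It sends $\widehat\Theta_j+(3/n)\sum_{i\in I_j}\psi_{ij}U_{ij}$, or zero if no such matrices exist. The center returns the best rank-$r$ approximation of the average. This is a matrix version of the program of Javanmard and Montanari (2014).

**Algorithm 2 (two rounds, polynomial time).** Machine $\mathcal M_j$ sends $\widehat\Theta_j$ and $(3/n)\sum_{i\in I_j}\psi_{ij}X_{ij}$. The center forwards their averages $\bar\Theta$ and $\bar G$ to $\mathcal M_1$. Let $\widehat\Sigma$ be the empirical version of $\Sigma$ on the third part of $\mathcal M_1$. That machine returns the minimizer of the surrogate loss
$$\tfrac12\langle\Theta-\bar\Theta,\widehat\Sigma(\Theta-\bar\Theta)\rangle-\langle\bar G,\Theta\rangle+\lambda\|\Theta\|_*,\qquad\lambda=C_3\tau^{-\delta}.\tag{2.3}$$

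**Algorithm 3 (one round, polynomial time, long messages).** Each machine sends its message from Algorithm 2, together with $C_2d$ raw covariates from its third part. The center forms $\widehat\Sigma$ from these and minimizes (2.3) itself.

Every transmitted number is rounded to $O(\log d)$ bits.

### 2.3. Theoretical properties

**Theorem 1.** *Assume $n\ge d(\log d)^{1/\alpha}$, $m\le n/d$ and $N\le d^2$. With probability tending to one, uniformly over $\mathcal P$, each of Algorithms 1–3 satisfies*
$$\|\widehat\Theta-\Theta_0\|_F\le C\Big(\frac{d\log d}{N}\Big)^{\alpha}.$$
*Algorithms 1 and 2 use $O(d^2\log d)$ bits per machine, and Algorithm 3 uses $O(d^3\log d)$ bits.*

Each algorithm gives up one of three desirable properties: polynomial time, a single round, or short messages. We show next that one of them has to be given up.

## 3. A Lower Bound for Efficient One-Round Estimation

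### 3.1. Computational framework

A procedure is *efficient* if it is computed by randomized circuits of polynomial size. This includes all polynomial-time algorithms. A protocol is efficient if its machines and its center are. As is customary in reductions between continuous models, we treat real arithmetic, basic matrix operations and Gaussian sampling as exact.

Tensor PCA (Richard and Montanari, 2014) is the problem of testing
$$\mathsf Y=Z\qquad\text{against}\qquad \mathsf Y=\beta x^{\otimes k}+Z,\quad x\text{ uniform on }\{\pm1\}^D.$$
We assume the usual conjecture about it, in its form for circuits.

(A5) For fixed $k\ge3$ and $\epsilon>0$, and $\beta=D^{-k/4-\epsilon}$, the sum of the two error probabilities of any efficient test has a positive lower limit as $D\to\infty$.

The conjecture is supported by low-degree lower bounds (Kunisky, Wein and Bandeira, 2019). It is also linked by reductions to hypergraphic planted clique (Brennan and Bresler, 2020) and to noisy $k$-XOR (Bresler and Harbuzova, 2026). We use only the case $k=7$, $\beta=D^{-15/8}$.

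Some assumption of this kind is needed. After discretization, the search in Algorithm 1 lies in the polynomial hierarchy, so it would be efficient if $\mathrm P=\mathrm{NP}$.

### 3.2. Main result

**Theorem 2.** *Assume* (A5). *Fix $\eta>0$, and suppose that*
$$d\le n\le N\le d^{3/2-\eta},\qquad B\le\frac{d^{5-\eta}}{N^2}.$$
*There is an absolute constant $c>0$ such that every efficient one-round protocol with $B$ bits satisfies*
$$\inf_{\mathbb P\in\mathcal P_G}\mathbb P\Big\{\|\widehat\Theta-\Theta_0\|_F\le c\sqrt{d/n}\Big\}\to0,\tag{3.1}$$
$$\inf_{\mathbb P\in\mathcal P}\mathbb P\Big\{\|\widehat\Theta-\Theta_0\|_F\le\frac{c\,(d/n)^\alpha}{\sqrt{\log d}}\Big\}\to0.\tag{3.2}$$

The error bounds involve $n$ and not $N$, so the protocol remains at the local rate. In particular, the theorem covers every efficient way of debiasing local estimators, followed by any efficient aggregation rule. Combining it with Theorem 1 gives the following separation.

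**Corollary 1.** *Assume* (A5), *and let $n=\lceil d^{1+\nu}\rceil$ and $m=\lfloor d^\nu\rfloor$ with $0<\nu<1/4$. To attain the central rate over $\mathcal P$, an efficient one-round protocol needs $d^{3-4\nu-o(1)}$ bits per machine, and $d^{3+o(1)}$ bits suffice. With two rounds, or without the efficiency requirement, $d^{2+o(1)}$ bits suffice.*

**Remark 1.** It matters that the center has no sample of its own, since otherwise it could play the part of $\mathcal M_1$ in Algorithm 2. Theorem 2 thus identifies what the surrogate likelihood method needs. Some party must consult raw covariates *after* the gradients have been pooled, and no short summary prepared efficiently beforehand can take their place.

In the hard instance, $\Theta_0$ is a combination of two rank-one matrices $W_1$ and $W_2$ with the same left factor. The moment $\mathbb E(YX)$ is proportional to $W_1$, which is too faint for one machine to estimate but visible after pooling. The matrix $W_2$ enters only through a spike of $\Sigma$ in the direction $W_1+W_2$. A party with both $W_1$ and enough covariates finds $W_2$ easily. The machines lack the former, and the center lacks the latter.

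To turn this into a proof, let $\mathbb H=\mathbb R^{2n}\otimes\mathrm{Sym}_{2d}$, where $\mathrm{Sym}_{2d}$ is the space of symmetric $2d\times2d$ matrices. For a standard Gaussian vector $\omega=(g,\xi)\in\mathbb R^{2n}\times\mathbb R^{2d}$, define
$$S(\omega)=d^{-1}g\otimes(\xi\xi^\top-I)\in\mathbb H,\qquad \gamma=\sqrt n/d.$$

**Proposition 1.** *Assume* (A5), *$d\le n\le d^{3/2}$ and $K\le d^2/4$. Let $\omega,\omega_1,\dots,\omega_K$ be independent standard Gaussian vectors. There is an efficient randomized map $\mathcal T$ into $\mathbb H$ with the following property. For each fixed $a$ and all large $d$, every test $F$ of size at most $d^a$ and every $\ell_*\le K$ satisfy*
$$\big|\mathbb EF\{\mathcal T(\omega_1,\dots,\omega_K),\omega_{\ell_*}\}-\mathbb EF\{S(\omega)+Z,\omega\}\big|\le C(\gamma+K\gamma^4).$$

We will generate each machine's data from $S(\omega)+Z$ and side information that says little about $W_2$. By Proposition 1, an efficient protocol behaves in the same way when this tensor is replaced by one containing $K-1$ decoys. The machine then cannot know which signal is real. Its $B$ bits therefore carry at most $B/K$ bits about the real one, beyond the side information.

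### 3.3. Comparison with existing works

Table 1 summarizes the results at fixed rank, ignoring logarithms.

**Table 1.** Distributed matrix regression with unknown design covariance.

| | One round | Efficient | Bits per machine | Rate |
|---|---|---|---|---|
| Wang et al. (2025), $n\gtrsim d^2$ | no | yes | $d^2$ | central |
| Algorithm 1 | yes | no | $d^2$ | central |
| Algorithm 2 | no | yes | $d^2$ | central |
| Algorithm 3 | yes | yes | $d^3$ | central |
| Any protocol (Theorem 2) | yes | yes | $\le d^{5-\eta}/N^2$ | local at best |

Dagan and Feldman (2020) and Acharya et al. (2022) showed that interaction helps in distributed learning. Kacham and Woodruff (2023) proved round lower bounds for matrix recovery from linear measurements. Those separations are information-theoretic, whereas ours disappears under unlimited computation. Dudeja and Hsu (2024) used communication bounds to limit memory-bounded algorithms for tensor PCA, which is the opposite direction to ours. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) obtained hardness of centralized sparse regression from hidden covariance spikes. Our centralized problem is easy.

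The closest ideas come from cryptography. Harsha et al. (2007) constructed special functions that trade communication against computation, and Harnik and Naor (2010) studied efficient compression of hard instances. Replacing data by an indistinguishable, incompressible version is the proof strategy of incompressible cryptography (Moran and Wichs, 2020; Guan, Wichs and Zhandry, 2022).

Our Lemma 2 adapts the noise-operator argument of Nagda and Raghavendra (2025), who also corrected the low-degree moments of a single planted clique by reweighting. The new step in Proposition 1 is a correction that can be repeated nearly $d^2$ times without disturbing the signals already planted. We are not aware of an earlier computational separation between one and two rounds in a standard regression model.

## 4. Discussions

Under the tensor PCA conjecture, the interaction used by surrogate likelihood methods cannot be removed from matrix regression at a reasonable cost. This is so even though the centralized problem is convex and one round is enough statistically.

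Several questions remain. The bounds $d^5/N^2$ and $d^3$ match only for $N=d^{1+o(1)}$, and we have no lower bound for $N$ between $d^{3/2}$ and $d^2$. The proof requires an efficient center, and we do not know whether restricting the machines alone suffices. Diverging rank and tensor covariates are also open.

## Supplementary Material

### S1. Proof of Theorem 1

We use three known facts.

**(F1)** Under (A1)–(A4) and $n\ge Cd$, the suitably tuned pilot satisfies $\|\widehat\Theta_j-\Theta_0\|_*\le C(d/n)^\alpha$ with probability at least $1-e^{-cd}$ (Wang et al., 2025, Theorem 1 and Remark 1).

**(F2)** Consider $k\ge d$ independent centered multilinear forms in at most four vectors of $\mathbb R^d$. Suppose their values at unit vectors have sub-exponential norm at most $\sigma$. With probability at least $1-2e^{-d}$, their average is at most $C\sigma\sqrt{d/k}$ uniformly over unit vectors. This follows from Bernstein's inequality on a product of $1/8$-nets.

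**(F3)** If $A_1,\dots,A_k$ are independent centered $d\times d$ matrices with $\|A_i\|_{op}\le R$ and $\sum_i\mathbb E\|A_i\|_{op}^2\le V$, then $\|\sum_iA_i\|_{op}\le C(\sqrt{V\log d}+R\log d)$ with probability at least $1-1/d$ (Tropp, 2012).

All statements below hold simultaneously with probability tending to one. Put $\Delta_j=\Theta_0-\widehat\Theta_j$ and $\varepsilon=(d/n)^\alpha\le1/\log d$. By (F1), $\|\Delta_j\|_*\le C\varepsilon$. By (A2) and sample splitting, $|\langle X_{ij},\Delta_j\rangle|\le1$ for all $i\in I_j$ and all $j$. Also
$$\varepsilon\sqrt{d/n}\le\varepsilon/\sqrt m\le(d\log d/N)^\alpha=\tau^{-\delta}.\tag{S1.1}$$

Condition on the pilots and the covariates. Each residual has mean $\langle X_{ij},\Delta_j\rangle$ and $(1+\delta)$-th absolute moment at most 4. Hence
$$|\mathbb E\psi_{ij}-\langle X_{ij},\Delta_j\rangle|\le4\tau^{-\delta},\qquad\mathbb E\psi_{ij}^2\le4\tau^{1-\delta}.$$
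Let $U_{ij}$ be any functions of the covariates obeying (2.2). Applying the Cauchy–Schwarz inequality to the means and (F3) to the centered terms gives
$$\Big\|\frac3N\sum_{j}\sum_{i\in I_j}(\psi_{ij}-\langle X_{ij},\Delta_j\rangle)U_{ij}\Big\|_{op}\le C\Big(\tau^{-\delta}+\sqrt{\frac{\tau^{1-\delta}d\log d}N}+\frac{\tau\sqrt d\log d}N\Big)\le C\tau^{-\delta}.\tag{S1.2}$$

*Algorithm 1.* It suffices to check (2.1) and (2.2) for rank-one $\Delta$. By (F2) and the usual net bound on the norm of a sub-Gaussian matrix, they hold for $U_{ij}=\Sigma^{-1}X_{ij}$. So the search succeeds. By (2.1), (S1.1) and (S1.2), the average message is within $C\tau^{-\delta}$ of $\Theta_0$ in operator norm. The Frobenius error of its best rank-$r$ approximation is at most $2\sqrt{2r}$ times this.

*Algorithms 2 and 3.* In both, $\widehat\Sigma$ uses $n_0\ge\max(C_2d,md/3)$ covariates that are independent of the pilots. Let $\bar\Delta=\Theta_0-\bar\Theta$. The matrices $U_{ij}=X_{ij}$ obey (2.2), so (S1.2) and (F2) give
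$$\|\bar G-\Sigma\bar\Delta\|_{op}\le C\tau^{-\delta}+C\varepsilon\sqrt{d/N}.$$
By (F2) again,
$$\|(\widehat\Sigma-\Sigma)\bar\Delta\|_{op}\le C\varepsilon\sqrt{d/n_0},\qquad|\langle\Delta,(\widehat\Sigma-\Sigma)\Delta\rangle|\le C\sqrt{d/n_0}\,\|\Delta\|_*^2\quad\text{for all }\Delta.$$
Thus the gradient $\widehat\Sigma\bar\Delta-\bar G$ of the smooth part of (2.3) at $\Theta_0$ has operator norm at most $\lambda/2$. In particular, (2.3) is coercive.

Let $\Theta_0+\Delta$ be a minimizer. Decomposability of the nuclear norm gives $\|\Theta_0+\Delta\|_*-\|\Theta_0\|_*\ge\|\Delta\|_*-2\sqrt{2r}\|\Delta\|_F$. Therefore
$$\langle\Delta,\widehat\Sigma\Delta\rangle+\lambda\|\Delta\|_*\le4\sqrt{2r}\,\lambda\|\Delta\|_F.$$
This yields $\|\Delta\|_*\le4\sqrt{2r}\|\Delta\|_F$. For large $C_2$ it follows that $\langle\Delta,\widehat\Sigma\Delta\rangle\ge c_l\|\Delta\|_F^2/2$, and hence $\|\Delta\|_F\le C\lambda$.

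All transmitted numbers are polynomially bounded. Rounding them to precision $d^{-10}$ takes $O(\log d)$ bits each and preserves the bounds above. ∎

### S2. Proof of Proposition 1

We often use the following operation. Given $x+Z$ and a linear map $\mathcal B$ of norm at most one, we can form
$$\mathcal B(x+Z)+(I-\mathcal B\mathcal B^*)^{1/2}Z'=\mathcal Bx+Z''.$$
We call this *applying $\mathcal B$*. If $x$ and $\mathcal B$ are determined by variables independent of $(Z,Z')$, then $Z''$ is standard Gaussian and independent of those variables.

Write $\|f\|_q$ for the $L^q$ norm under the standard Gaussian law. We use the following standard facts (Janson, 1997).

- A polynomial $p$ of degree at most $k$ satisfies $\|\nabla p\|_2^2\le k\|p\|_2^2$, and $\|p\|_q\le(q-1)^{k/2}\|p\|_2$ for $q\ge2$ (hypercontractivity).
- For a polynomial vector field $b$, the function $\partial^*b(z)=\langle z,b(z)\rangle-\operatorname{div}b(z)$ has mean zero, and $\|\partial^*b\|_2^2\le\|b\|_2^2+\|\nabla b\|_2^2$.

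Let $S=S(\omega)$. It is symmetrically distributed with covariance $hI$, where $h=2/d^2$. Since $\dim\mathbb H\le6nd^2$, we have $h^2\dim\mathbb H\le24\gamma^2$. Note that $d^{-1/2}\le\gamma\le d^{-1/4}$. Let $Q_s$ be the law of $sS+\sqrt{1-s^2h}\,Z$.

With $\mathrm i=\sqrt{-1}$, the Hermite tensors are $\mathrm{He}_j(z)=\mathbb E(z+\mathrm iZ)^{\otimes j}$. Define
$$\mu_j=\mathbb E(S+\mathrm i\sqrt hZ)^{\otimes j},\qquad L_j(z)=\langle\mu_j,\mathrm{He}_j(z)\rangle/j!.$$
The tensors $\mu_j$ are real, and they vanish for odd $j$ and for $j=2$. Since $\mathbb E_{Q_s}\mathrm{He}_j=s^j\mu_j$, every polynomial $p$ of degree at most $k$ satisfies
$$\mathbb E_{Q_s}p=\mathbb E\Big\{p(Z)\sum_{j\le k}s^jL_j(Z)\Big\}.\tag{S2.1}$$
For $s\in[1,2]$, define the vector field
$$b_s=-\tfrac14s^4\nabla L_4-\tfrac16s^6\nabla L_6.$$
It has degree at most five and polynomially many coefficients. Since $\partial^*\nabla L_j=jL_j$, we have $-\partial^*b_s=s^4L_4+s^6L_6$.

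The first lemma shows that $b_s$ is small, and that a planted signal changes it by much less than its size.

**Lemma 1.** *For each fixed $j$, $\|L_j\|_2\le C_j\gamma^{j/2}$. For $s\in[1,2]$,*
$$\|b_s\|_2^2\le C\gamma^4,\qquad\mathbb E\|b_s(Z+sS)-b_s(Z)\|^2\le C\gamma^8.$$

*Proof.* Let $V,V'$ be independent copies of $S+\mathrm i\sqrt hZ$, independent of $S$. Extend inner products bilinearly, and use square brackets for contraction. For $0\le i\le j$,
$$\mathbb E\|\mu_j[S^{\otimes i}]\|^2=\mathbb E\langle V,S\rangle^i\langle V',S\rangle^i\langle V,V'\rangle^{j-i}\le C_j\gamma^{j+i}.\tag{S2.2}$$
Indeed, each inner product is a Gaussian polynomial of degree at most six with second absolute moment at most $4h^2\dim\mathbb H$. The bound follows from Hölder's inequality and hypercontractivity. The case $i=0$ proves the first two claims.

For the third, note that
$$\nabla L_j(z+x)-\nabla L_j(z)=\sum_{i=1}^{j-1}\frac{\mu_j[x^{\otimes i}\otimes\mathrm{He}_{j-1-i}(z)]}{i!\,(j-1-i)!}.$$
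It therefore suffices to bound the left side of (S2.2) by $C\gamma^8$ for $j\in\{4,6\}$ and $1\le i<j$. For $j=6$ and $i\ge2$, this is (S2.2). For $i=1$, the left side equals $h\|\mu_j\|^2\le Cd^{-2}\gamma^4\le C\gamma^8$. Two cases remain, in which we use $\mathbb E\|S\|^6\le Cn^3$.

*The case $j=4$, $i=3$.* We have $\mu_4[x^{\otimes3}]=\mathbb E(\langle S,x\rangle^3S)-3h^2\|x\|^2x$. Moreover,
$$\|\mathbb E(\langle S,x\rangle^3S)\|\le(h\,\mathbb E\langle S,x\rangle^6)^{1/2}\le Ch^2\|x\|^3.$$
The expected squared norm is thus at most $Cn^3/d^8\le C\gamma^8$.

*The case $j=4$, $i=2$.* We have
$$\mu_4[x^{\otimes2}]=\mathbb E(\langle S,x\rangle^2S\otimes S)-h^2\|x\|^2I-2h^2x\otimes x.$$
Let $\Xi=\xi\xi^\top-I$. For symmetric $A$, the second and fourth cumulants of $\langle\Xi,A\rangle$ are $2\operatorname{tr}A^2$ and $48\operatorname{tr}A^4$. By polarization, for symmetric $M$,
$$\mathbb E\langle\Xi,A\rangle^2\langle\Xi,M\rangle^2=4\|A\|_F^2\|M\|_F^2+8\langle A,M\rangle^2+32\operatorname{tr}(A^2M^2)+16\operatorname{tr}(AMAM).$$
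The last three terms form the quadratic form of an operator $\mathcal E$ on $\mathrm{Sym}_{2d}$, whose Frobenius norm is at most $C\sqrt d\|A\|_F^2$. For $x=d^{-1}y\otimes A$, it follows that
$$\mathbb E(\langle S,x\rangle^2S\otimes S)=d^{-6}(\|y\|^2I+2yy^\top)\otimes(4\|A\|_F^2I+\mathcal E).$$
The product of the two identity terms equals $h^2\|x\|^2I$ and cancels. The rest has norm at most $C(\sqrt{nd}+d)d^{-4}\|x\|^2$. Since $S$ has the form of $x$, we obtain $\mathbb E\|\mu_4[S^{\otimes2}]\|^2\le Cn^3/d^7\le C\gamma^8$. ∎

The second lemma says that, to an efficient test, $Q_s$ appears to have density $1-\partial^*b_s$.

**Lemma 2.** *Assume* (A5) *and fix $a$. For all large $d$ and all $s\in[1,2]$, the acceptance probability $f:\mathbb H\to[0,1]$ of any circuit of size at most $d^a$ satisfies*
$$\big|\mathbb E_{Q_s}f-\mathbb E[f(Z)\{1-\partial^*b_s(Z)\}]\big|\le C\gamma^4.$$

*Proof.* Let $k=320$, and let $f_k$ be the Gaussian $L^2$ projection of $f$ onto polynomials of degree at most $k$. By (S2.1) and Lemma 1,
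$$\mathbb E_{Q_s}f_k=\mathbb E[f(Z)\{1-\partial^*b_s(Z)\}]+O(\gamma^4).$$
As $d^{-2}\le\gamma^4$, it remains to prove that $|\mathbb E_{Q_s}(f-f_k)|\le d^{-2}$. Suppose that this fails for infinitely many $d$. We construct tests that contradict (A5).

*Step 1: a weak test.* Put $\kappa=d^{1/20}$. Let $\mathcal U$ be the Ornstein–Uhlenbeck operator
$$\mathcal Uf(z)=\mathbb Ef\big(z/\kappa+\sqrt{1-\kappa^{-2}}Z\big),$$
and let $\phi=\mathcal U(f-f_k)$. Then $\|\phi\|_2\le\kappa^{-k}=d^{-16}$, while
$$|\mathbb E_{Q_{s\kappa}}\phi|=|\mathbb E_{Q_s}(f-f_k)|>d^{-2}.$$
The polynomial $p=\mathcal Uf_k$ has $\|p\|_2\le1$. Since $\kappa^2\gamma\to0$, (S2.1) and Lemma 1 give
$$\mathbb E_{Q_{s\kappa}}p^2\le\|p\|_4^2\sum_{j\le2k}(s\kappa)^j\|L_j\|_2\le C.$$
Hence $\mathbb E_{Q_{s\kappa}}\phi^2\le C$. The Cauchy–Schwarz inequality then gives $Q_{s\kappa}(|\phi|\ge d^{-2}/2)\ge cd^{-4}$.

Let $Q'$ be the law of $\sqrt{1-s^2\kappa^2h}\,Z$. Its density with respect to the standard Gaussian has second moment $\{1-(s^2\kappa^2h)^2\}^{-\dim\mathbb H/2}$. This tends to one, because $\kappa^4\gamma^2\to0$. Thus $\mathbb E_{Q'}|\phi|\le2d^{-16}$, and $Q'(|\phi|\ge d^{-2}/4)\le8d^{-14}$.

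An efficient circuit can evaluate $\phi$ to within $d^{-2}/8$, except with probability $e^{-d}$. It estimates $\mathcal Uf$ by sampling and stores the coefficients of $p$. Thresholding the absolute value at $3d^{-2}/8$ gives a test of $Q'$ against $Q_{s\kappa}$ with level at most $Cd^{-14}$ and power at least $cd^{-4}$.

*Step 2: reduction from tensor PCA.* Let $D=\lceil2\sqrt d\rceil$ and $\beta=D^{-15/8}$. Then $D^3\ge2n$, $D^2\ge2d$ and $\beta d\ge cd^{1/16}$. View $x^{\otimes7}$ as $x^{\otimes3}\otimes x^{\otimes2}\otimes x^{\otimes2}$, a stack of $D^3$ matrices of order $D^2$.

Draw independent Haar orthogonal matrices $O_1,O_2$ and scalars $\rho_1^2\sim\chi^2_{D^3}/D^3$ and $\rho_2^2\sim\chi^2_{D^2}/D^2$. For every $x$, the vectors $\rho_1O_1x^{\otimes3}$ and $\rho_2O_2x^{\otimes2}$ are independent and standard Gaussian. Let $\mathcal B$ be the composition of three maps:

1. the map $\rho_1O_1\otimes\rho_2O_2\otimes\rho_2O_2$;
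2. the map $M\mapsto M-\operatorname{tr}(M)I/(\rho_2^2D^2)$ on each matrix in the stack;
3. the orthogonal projection onto $\mathbb H$, placed in the leading coordinates.

Then $\mathcal Bx^{\otimes7}$ has the law of $dS$. Except with probability $e^{-cd}$, we have $\rho_1^2,\rho_2^2\in[1/2,2]$, and then $\mathcal B$ has norm at most 3. On the exceptional event our test will not reject.

Since $\kappa=o(\beta d)$, we can apply a small multiple of $\mathcal B$ and rescale so that $Z$ is sent to $Q'$ and $(\beta/2)x^{\otimes7}+Z$ is sent to $Q_{s\kappa}$. With Step 1, this gives a test of level at most $d^{-13}$ whose power at signal $(\beta/2)x^{\otimes7}$ is at least $d^{-5}$ for every $x$.

*Step 3: amplification.* Given $\mathsf Y$, run this test on $\mathsf Y/2+\sqrt3Z'/2$ for $d^{12}$ independent draws of $Z'$, and reject if any run rejects. The level is at most $1/d$.

For the power we use reverse hypercontractivity (Borell, 1982; Mossel et al., 2006). It states that standard Gaussian vectors $Z,\widetilde Z$ with correlation $1/2$ satisfy
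$$\mathbb Ef_1(Z)f_2(\widetilde Z)\ge(\mathbb E\sqrt{f_1})^2(\mathbb E\sqrt{f_2})^2\qquad\text{for all }f_1,f_2\ge0.$$
Let $\mathsf Y=\beta x^{\otimes7}+Z$. Let $\mathcal A$ be the set of $Z$ for which one run rejects with conditional probability at most $d^{-11}$. Take $f_1=1_{\mathcal A}$, and let $f_2(z)$ be the rejection probability at $(\beta/2)x^{\otimes7}+z$. We obtain $d^{-11}\mathbb P(\mathcal A)\ge\mathbb P(\mathcal A)^2d^{-10}$, so $\mathbb P(\mathcal A)\le1/d$.

Outside $\mathcal A$, all runs fail to reject with probability at most $e^{-d}$. Both errors tend to zero along a subsequence, which contradicts (A5). ∎

The third lemma shows that a small displacement removes such a density.

**Lemma 3.** *Let $b$ be a polynomial vector field of degree at most five, in any dimension, and let $f$ be measurable with values in $[0,1]$. Then*
$$\big|\mathbb E[f\{Z+b(Z)\}\{1-\partial^*b(Z)\}]-\mathbb Ef(Z)\big|\le C\|b\|_2^2.$$

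*Proof.* Let $q^2=(\partial^*b)^2+\sum_{i=0}^5\|\nabla^ib\|^2$, so that $\mathbb Eq^2\le C\|b\|_2^2$. Put $\mathcal O=\{q<1/10\}$ and $\Phi(z)=z+b(z)$.

The map $\Phi$ is injective on $\mathcal O$. Indeed, if $\Phi(z)=\Phi(z')$ there, then $\|z-z'\|\le1/5$. Taylor's formula at $z$ gives $\|z-z'\|=\|b(z)-b(z')\|\le\|z-z'\|/5$, so $z=z'$.

Let $\varphi$ be the Gaussian density. On $\mathcal O$ we have $\log\det(I+\nabla b)=\operatorname{div}b+O(q^2)$, and hence
$$\frac{\varphi(\Phi(z))}{\varphi(z)}\det\nabla\Phi(z)=\exp\{-\partial^*b(z)+O(q^2)\}=1-\partial^*b(z)+O(q^2).$$
Off $\mathcal O$ we have $|1-\partial^*b|\le Cq^2$. A change of variables now yields
$$\mathbb E[f(\Phi(Z))\{1-\partial^*b(Z)\}]\le\int_{\Phi(\mathcal O)}f\varphi+C\,\mathbb Eq^2\le\mathbb Ef(Z)+C\|b\|_2^2.$$
Applying this to $1-f$, and using $\mathbb E\partial^*b=0$, gives the reverse inequality. ∎

*Proof of Proposition 1.* Let $\sigma_\ell^2=1-(K-\ell)h\in[1/2,1]$. Start from $T_0=\sigma_0Z$, and set
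$$T_\ell=\sigma_\ell\{z_\ell+b_{1/\sigma_\ell}(z_\ell)\},\qquad z_\ell=\frac{T_{\ell-1}+S(\omega_\ell)}{\sigma_\ell},\qquad\ell=1,\dots,K.$$
The output of $\mathcal T$ is $T_K$.

Write $S_*=S(\omega_{\ell_*})$. Let $p_\ell$ be the value of $\mathbb EF(T_K,\omega_{\ell_*})$ when the recursion is instead started at time $\ell$ from
$$T_\ell=\sigma_\ell Z+1\{\ell\ge\ell_*\}S_*.$$
We must bound $|p_0-p_K|$.

Fix $\ell\ge1$. Put $s=1/\sigma_\ell$, $x=1\{\ell\ge\ell_*\}sS_*$ and $\widetilde b(z)=b_s(z+x)$. By Lemma 1,
$$\mathbb E\|\widetilde b\|_2^2\le C\gamma^4,\qquad\mathbb E|\partial^*\widetilde b(Z)-\partial^*b_s(Z)|\le C\gamma^4,\tag{S2.3}$$
where the expectations include $\omega_{\ell_*}$. Let $f(z)$ be the conditional mean of $F$, given $\omega_{\ell_*}$, when the recursion starts from $T_\ell=\sigma_\ell(z+x)$. Then
$$p_\ell=\mathbb Ef(Z),\qquad p_{\ell-1}=\mathbb Ef\{V+\widetilde b(V)\}.$$
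Here $V$ is independent of $\omega_{\ell_*}$. It has law $Q_s$ if $\ell\ne\ell_*$, and $V=\sqrt{1-s^2h}\,Z$ if $\ell=\ell_*$.

Suppose $\ell\ne\ell_*$. Averaged over $\omega_{\ell_*}$, the function $z\mapsto f\{z+\widetilde b(z)\}$ is the acceptance probability of a circuit whose size is polynomial uniformly in $\ell$. Using Lemma 2, then (S2.3), then Lemma 3 conditionally on $\omega_{\ell_*}$, we find
$$\begin{aligned}
p_{\ell-1}&=\mathbb E[f\{Z+\widetilde b(Z)\}\{1-\partial^*b_s(Z)\}]+O(\gamma^4)\\
&=\mathbb E[f\{Z+\widetilde b(Z)\}\{1-\partial^*\widetilde b(Z)\}]+O(\gamma^4)=p_\ell+O(\gamma^4).
\end{aligned}$$

Suppose $\ell=\ell_*$. The total variation distance between $V$ and $Z$ is at most $Ch\sqrt{\dim\mathbb H}\le C\gamma$. Also $\mathbb E|\partial^*\widetilde b(Z)|\le C\gamma^2$. Lemma 3 therefore gives $p_{\ell-1}=p_\ell+O(\gamma)$. Summing over $\ell$ completes the proof. ∎

### S3. Proof of Theorem 2

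To simplify notation let $d$ be even. Let $P$ be the projection onto the first $d/2$ coordinates of $\mathbb R^d$, and let $P^\perp=I-P$. For $w=(u,v)\in\mathbb R^d\times\mathbb R^d$, put
$$W_1=u(Pv)^\top/d,\qquad W_2=u(P^\perp v)^\top/d.$$

**Step 1: the prior and the side information.** Let $a_1=1/(20\sqrt d)$ and $a_2=2\sqrt n/d^{3/2}$. For $d\times d$ matrices $H_1,H_2$, put $J_1=a_1H_1P$ and $J=J_1+a_2H_2$. Define the probability density
$$\pi(w,H_1,H_2)\propto\exp\Big\{u^\top Jv-\frac{\|w\|^2+\|H_1\|_F^2+\|H_2\|_F^2}2\Big\}\,1\big\{\|H_1\|_{op},\|H_2\|_{op}\le4\sqrt d\big\}.$$
On its support, $\|J_1\|_{op},\|J\|_{op}\le1/4$ for large $d$. It has two useful conditional laws.

(a) Given $(H_1,H_2)$, the vector $w$ is centered Gaussian with covariance
$$\Omega(J)=\begin{pmatrix}I&-J\\-J^\top&I\end{pmatrix}^{-1},\qquad\tfrac45I\preceq\Omega(J)\preceq\tfrac43I.$$

(b) Given $w$, we have $H_1=a_1dW_1+Z_1$ and $H_2=a_2uv^\top+Z_2$, conditioned on the two norm constraints.

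By (a), with probability $1-O(e^{-cd})$ the vector $w$ lies in the set $\mathcal G$ where
$$\|u\|^2\in[d/2,2d],\qquad\|Pv\|^2,\|P^\perp v\|^2\in[d/4,d].$$
On $\mathcal G$, both $\|W_1\|_F^2$ and $\|W_2\|_F^2$ lie in $[1/8,2]$. Both means in (b) then have operator norm at most $\sqrt d$, so dropping the conditioning costs $O(e^{-cd})$ in total variation.

Draw $w$ from its marginal under $\pi$. Independently for each machine, draw $(H_1,H_2)$ from (b), and draw independent standard Gaussian vectors $g_0,g\in\mathbb R^{2n}$. Define
$$\Lambda=(H_1,H_2,g_0),\qquad\xi=\Omega(J)^{-1/2}w,\qquad\omega=(g,\xi),\qquad T=S(\omega)+Z.$$
By (a), the vector $\omega$ of each machine is standard Gaussian and independent of that machine's $\Lambda$. The next two steps efficiently convert $(\Lambda,T)$ into a regression sample, without access to $w$. If a map to be applied has norm above one, the conversion outputs zeros. This has probability $O(e^{-cd})$.

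**Step 2: covariates with a hidden spike.** Let $R$ and $R_1$ be the upper right blocks of $\Omega(J)$ and $\Omega(J_1)$. Since $R_1=(I-J_1J_1^\top)^{-1}J_1$, we have $\|R_1\|_F\le\sqrt d$. By the resolvent identity,
$$\|R-R_1\|_F\le C\sqrt d\,\|J-J_1\|_{op}\le C\sqrt{n/d}.$$
Let $\bar g=d^{-1/2}g_0+(1-1/d)^{1/2}g$. It is standard Gaussian, and
$$(1-1/d)^{-1/2}g_0=(d-1)^{-1/2}\bar g+Z_3,$$
with $Z_3$ independent of $\bar g$. We form three arrays.

First, the map sending $M\in\mathrm{Sym}_{2d}$ to the upper right block of $\Omega(J)^{1/2}M\Omega(J)^{1/2}$ has norm at most $4/(3\sqrt2)<1$. It sends $\xi\xi^\top-I$ to $uv^\top-R$. Applying $(1-1/d)^{1/2}$ times this map to each slice of $T$ gives
$$G^{(1)}=(1-1/d)^{1/2}g\otimes(uv^\top-R)/d+Z^{(1)}.$$
Second, applying $M\mapsto g_0\otimes M/(2\sqrt n)$ to $H_2-a_2R_1$ gives
$$G^{(2)}=d^{-1/2}g_0\otimes(uv^\top-R_1)/d+Z^{(2)}.$$
Third, applying $y\mapsto\sqrt{d-1}\,y\otimes R_1/d$ to $(1-1/d)^{-1/2}g_0$ gives
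$$G^{(3)}=\bar g\otimes R_1/d+Z^{(3)}.$$

Let $G$ be their sum, and fix $w\in\mathcal G$. The noise $Z^{(1)}$ is independent of $(\Lambda,g,G^{(2)},G^{(3)})$. Replacing $R$ by $R_1$ in $G^{(1)}$ therefore costs at most $\mathbb E\|g\|\|R-R_1\|_F/d\le Cn/d^{3/2}$ in total variation.

Next drop the conditioning on $H_2$. Then $Z^{(2)}$ is standard Gaussian given $(H_1,g_0,g,Z^{(3)})$, and $Z^{(3)}$ is standard Gaussian given $(H_1,\bar g)$. Finally drop the conditioning on $H_1$. Up to total variation $Cn/d^{3/2}$, we have produced
$$H_1=\frac{\sqrt d}{20}W_1+Z_1,\qquad G_i=\bar g_i(W_1+W_2)+\sqrt3\,Z_i',\quad i\le2n,\tag{S3.1}$$
with all Gaussian variables independent. The total cost over all machines is $CN/d^{3/2}=o(1)$.

**Step 3: regression samples.** For $0<\theta\le1$ and independent standard Gaussian scalars $y,\bar g$, consider
$$X=\tfrac12\{\bar g(W_1+W_2)+\theta yW_1\}+Z.\tag{S3.2}$$
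For $w\in\mathcal G$, its covariance satisfies $I\preceq\Sigma\preceq3I$. Moreover, $\mathbb E(y\mid X)=\langle X,\Gamma\rangle$ with $\Gamma=\theta\Sigma^{-1}W_1/2$. This matrix lies in the span of $W_1$ and $W_2$, so it has rank one, and $\|\Gamma\|_F\le1$. Inverting $\Sigma$ on that span gives
$$\Gamma P^\perp=-\frac{\theta\|W_1\|_F^2}{8\det\Sigma}\,W_2,\qquad1\le\det\Sigma\le9,\qquad\|\Gamma P^\perp\|_F\ge c\theta.\tag{S3.3}$$

*For (3.1),* take $\theta=\sqrt{d/n}/40$ and $Y=y$. This model is in $\mathcal P_G$, with $\Theta_0=\Gamma$. To simulate it, draw $y_1,\dots,y_n$. With probability $1-O(e^{-cd})$ we have $\theta^2\sum_iy_i^2\le d/400$. We can then apply a map of norm at most one to $H_1$ to get
$$F_i=\theta y_iW_1+Z_i'',\qquad i\le n.$$
Output $X_i=(G_i+F_i)/2$ and $Y_i=y_i$.

*For (3.2),* take
$$\theta=1/\sqrt3,\qquad\pi_0=\frac d{1600n},\qquad t=\frac{\pi_0^\alpha}{8\sqrt{\log d}}.$$
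Let $\zeta\sim\mathrm{Bernoulli}(\pi_0)$ be independent of $(X,y)$. Put $Y=ty\zeta/\pi_0$ if $|y|\le2\sqrt{\log d}$, and $Y=ty$ otherwise. Then $\mathbb E(Y\mid X,y)=ty$, so $\Theta_0=t\Gamma$. Write
$$e=(Y-ty)+t(y-\langle X,\Gamma\rangle).$$
Given $X$, the two terms have $L^{1+\delta}$ norms at most $4t\sqrt{\log d}\,\pi_0^{-\alpha}=1/2$ and $t$. So (A4) holds, and the model is in $\mathcal P$.

To simulate it, draw $\zeta_1,\dots,\zeta_n$ and treat the two groups separately.

- If $\zeta_i=1$, draw $y_i$, obtain $F_i$ from $H_1$ as before, and set $Y_i=ty_i/\pi_0$. This is possible because $\sum_i\zeta_iy_i^2\le d/400$ with probability $1-O(e^{-cd})$, by a Chernoff bound.
- If $\zeta_i=0$, set $Y_i=0$, and obtain $F_i$ by applying $M\mapsto MP$ to $G_{n+i}/\sqrt3$. The unobserved $\bar g_{n+i}$ plays the role of $y_i$.

Again output $X_i=(G_i+F_i)/2$. The responses agree with the model unless one of the $N$ variables $|y_i|$ exceeds $2\sqrt{\log d}$. This has probability at most $2N/d^2$.

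In either model, $\Theta_0P^\perp$ is a negative multiple of $u(P^\perp v)^\top$. Let $\mathcal S$ be the event that $-P^\perp\widehat\Theta^\top u$ is nonzero and makes an angle of at most $60^\circ$ with $P^\perp v$. This event occurs whenever $\|\widehat\Theta-\Theta_0\|_F\le\|\Theta_0P^\perp\|_F/2$. By (S3.3), it suffices to prove that $\mathbb P(\mathcal S)\to0$ when the protocol runs on the simulated data.

**Step 4: inserting decoys.** Let
$$K=\Big\lceil\frac{d^{4-\eta/2}}{mn^2}\Big\rceil.$$
For large $d$, we have $K\le d^2/4$ and $mK\gamma^4\le2d^{-\eta/2}$. Also $m\gamma=N/(d\sqrt n)\le d^{-\eta}$.

Define a second experiment as follows. Independently for each machine, choose $\ell_*$ uniformly from $\{1,\dots,K\}$. Set $\omega_{\ell_*}=\omega$, draw the other $\omega_\ell$ afresh, and replace $T$ by $\mathcal T(\omega_1,\dots,\omega_K)$. Then run the same conversion and the same protocol. Write $\mathbb P'$ for the resulting law.

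Make this replacement one machine at a time. At the turn of $\mathcal M_j$, condition on its side information $\Lambda_j$, which is independent of its $\omega$. Given that machine's tensor and $\omega$, an efficient circuit can do the following.

1. Compute $w=\Omega(J)^{1/2}\xi$.
2. Generate the inputs of all other machines, with or without decoys. One rejection-sampling attempt per machine from (b) succeeds except with total probability $O(me^{-cd})$.
3. Run the conversion and the protocol, and report whether $\mathcal S$ occurs.

Proposition 1 applies to this circuit. Summing over $j$ gives
$$|\mathbb P(\mathcal S)-\mathbb P'(\mathcal S)|\le Cm(\gamma+K\gamma^4)+O(m^2e^{-cd})\to0.\tag{S3.4}$$

**Step 5: the information in the messages.** Work under $\mathbb P'$, and condition on the shared randomness. Let $w_0=(u,Pv)$, and let $\mathcal I$ denote mutual information. The messages are independent given $w$. With the chain rule, this gives
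$$\mathcal I(w;M_1,\dots,M_m\mid w_0)\le\sum_{j=1}^m\mathcal I(w;M_j\mid w_0)\le\sum_{j=1}^m\big\{\mathcal I(w;\Lambda_j\mid w_0)+\mathcal I(w;M_j\mid\Lambda_j)\big\}.$$

Given $(w_0,\Lambda_j)$, the vector $P^\perp v$ is Gaussian with mean $a_2P^\perp H_2^\top u$ and identity covariance on the range of $P^\perp$. Comparing it with the standard Gaussian law gives
$$\mathcal I(w;\Lambda_j\mid w_0)\le\tfrac12a_2^2\,\mathbb E\|H_2^\top u\|^2\le Cn/d.$$

For the second term, the variables $\omega_1,\dots,\omega_K,\ell_*,\Lambda_j$ of machine $\mathcal M_j$ are mutually independent. The message is computed from $(\Lambda_j,\omega_1,\dots,\omega_K)$ and fresh randomness, without $\ell_*$. Since $w$ is a function of $(\Lambda_j,\omega_{\ell_*})$,
$$\begin{aligned}
\mathcal I(w;M_j\mid\Lambda_j)&\le\mathcal I(\omega_{\ell_*};M_j\mid\Lambda_j,\ell_*)=\frac1K\sum_{\ell=1}^K\mathcal I(\omega_\ell;M_j\mid\Lambda_j)\\
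&\le\frac1K\,\mathcal I(\omega_1,\dots,\omega_K;M_j\mid\Lambda_j)\le\frac BK.
\end{aligned}$$
Consequently,
$$\mathcal I(w;M_1,\dots,M_m\mid w_0)\le\frac{CN}d+\frac{N^2B}{d^{4-\eta/2}}\le C\sqrt d+d^{1-\eta/2}.$$

The density $\pi$ is invariant under $(v,H_2)\mapsto(Ov,H_2O^\top)$ for every orthogonal $O$ that fixes the range of $P$ pointwise. So, given $w_0$, the direction of $P^\perp v$ is uniform on a sphere in $\mathbb R^{d/2}$. If the messages were independent of $w$ given $w_0$, the spherical cap bound would give $\mathcal S$ probability at most $e^{-d/16}$. Fano's inequality therefore yields
$$\mathbb P'(\mathcal S)\le\frac{C\sqrt d+d^{1-\eta/2}+\log2}{d/16}\to0.$$
Together with (S3.4), this proves (3.1) and (3.2). ∎

Corollary 1 follows by substituting $N\asymp d^{1+2\nu}$ in Theorems 1 and 2, with $\eta$ arbitrarily small.
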